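\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Reg}{Reg}

\title{Multimodal Contextual Bandits:\\ Near-Optimal Regret for Every Tame Reward Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits with a continuum of arms and contexts, where the expected reward is an unknown subanalytic function, for instance a neural network of unknown architecture. Such a function may have jumps, thin curved ridges, and modes that appear or vanish as the context moves. We give one algorithm whose regret is at most $T^{1/2+o(1)}$ for every such function, in any dimension, when the contexts have a density bounded above and below. The exponent is optimal, and the result extends to episodic reinforcement learning.
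\end{abstract}

\section{Introduction}

We study a bandit whose arms are the points of $[0,1]^d$ and whose rewards depend on a context in $[0,1]^k$. In round $t$ the learner sees a context $c_t$, picks an arm $x_t$, and receives $X_t=\mu(c_t,x_t)+\xi_t$, where $\xi_t$ is noise. The reward function $\mu:[0,1]^k\times[0,1]^d\to[0,1]$ is unknown. With $\mu^\star(c)=\operatorname{ess\,sup}_x\mu(c,x)$, performance is measured by the regret
$$
R(\mu,T)=\EE\sum_{t=1}^T\big(\mu^\star(c_t)-\mu(c_t,x_t)\big).
$$
If $\mu$ is continuous in $x$, then $\mu^\star(c)$ is the reward of the best arm for context $c$. In general, the essential supremum only discards null sets of arms.

We assume that $\mu$ is \emph{tame}, by which we mean globally subanalytic. Tame sets are generated by polynomial inequalities and by graphs of analytic functions restricted to compact boxes, using finite unions, complements, products and projections. A function is tame if its graph is. Examples are piecewise polynomials on semialgebraic pieces, neural networks with ReLU, sigmoid or softmax units, and their empirical risks, including the $0$--$1$ risk.

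A tame function is multimodal: for some $m$, each of its superlevel sets meets each line in at most $m$ intervals. Tameness is also preserved by sums, products and partial maximization. The learner knows neither $m$ nor anything else about $\mu$. A typical instance is
$$
\mu(c,x)=\big(c-|x_2-\varphi(c,x_1)|/c^{10}-(x_1-\varphi_0(c))^4\big)_+ ,
$$
with $\varphi,\varphi_0$ analytic and unknown. The good arms form a curved ridge which moves with $c$ and becomes arbitrarily thin as $c\to0$. Away from the ridge the reward is flat.

\section{Related work and contribution}

R\'eveillard and Combes~\cite{RC25} study finitely many arms on a tree with a known bound on the number of modes, and show how to compute the optimal exploration rates. They motivate multimodality by neural networks and by pricing. Both applications have a continuum of arms, and often contexts, which is what led us to the present problem.

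For Lipschitz rewards without contexts, the known regret bound is $\tilde O(T^{(z+1)/(z+2)})$, where the zooming dimension $z$ can be as large as $d$~\cite{KSU08,BMSS11}. Bounding the number of modes does not help in the worst case, because the hard instances have a single bump. Regret $\tilde O(\sqrt T)$ is known for unimodal functions of one variable with a power-law peak~\cite{CP14}, for ``zooming continuous'' functions such as those with finitely many elliptical or separable maxima~\cite{Bull15}, and for one-layer ReLU networks~\cite{XBGB24}.

With contexts, the Lipschitz exponent is $(k+d+1)/(k+d+2)$, and the bounds for contextual zooming still degrade with the dimension of the contexts~\cite{Sli14}. Higher smoothness improves the exponent for finitely many arms~\cite{HKM22} and for pricing with multimodal revenue~\cite{WCS21,GZMZ26}, but it excludes kinks and jumps. Bounds based on the neural tangent kernel have an exponent that tends to $1$ with the dimension~\cite{KK22}.

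Another line of work reduces contextual bandits to online regression through inverse gap weighting~\cite{AL99,FR20}. With a continuum of arms, this competes with policies of density at most $1/h$ at a cost of order $\sqrt{T/h}$~\cite{ZM22}, which is too much when the good arms form a thin set. The decision-estimation coefficient~\cite{FKQR21} identifies the inequality between regret and estimation error that such reductions need. Our main technical result is an inequality of this type.

\textbf{Our contribution.} We give a single algorithm with regret at most $T^{1/2+o(1)}$ on every tame reward function (Theorem~\ref{thm:main}). The dimensions, the number of modes and the smoothness therefore have no effect on the exponent. To our knowledge, no such contextual bound was known even for continuous piecewise linear rewards. As in Graves-Lai theory, the guarantee is asymptotic and the instance is fixed. We show that the exponent is optimal and that an assumption on the contexts is necessary. We then extend the result to reinforcement learning (Theorem~\ref{thm:rl}). The results are statistical: the algorithm is not computationally efficient.

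The algorithm is a local search, in which the neighbors of a set are the points reached from it by polynomial extrapolation. Our bound on the volume of this neighborhood adapts the Jacobian argument of Katz and Rogers~\cite{KR18} from the Kakeya problem. We use resolution of singularities to describe volumes, as in singular learning theory~\cite{Wat09}. Approximation through analytic charts~\cite{Yom15} and the analysis of exponential weights~\cite{Zha06} are standard. Tameness has also been used in optimization to prove convergence to stationary points~\cite{DDKL20}.

\section{Regret lower bounds for tame contextual bandits}\label{sec:lower}

This section lists our assumptions and shows what cannot be improved. The proofs are in Appendix~\ref{app:lower}, and the facts we use about tame sets are stated in Appendix~\ref{app:tame}.

\paragraph{Notation.} Let $n=k+d$. For $S\subset\RR^q$, we write $|S|$ for its Lebesgue measure and $S^\rho=S+[-\rho,\rho]^q$. A semialgebraic set has \emph{complexity} at most $E\ge2$ if it is a Boolean combination of at most $E$ polynomial inequalities of degree at most $E$. The complexity of a function is that of its graph. The set of $\varepsilon$-optimal arms is
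$$S(c,\varepsilon)=\{x\in[0,1]^d:\mu(c,x)\ge\mu^\star(c)-\varepsilon\}.$$

\paragraph{Assumptions on rewards and contexts.}

\begin{assumption}\label{as:reward}
The function $\mu$ is tame. Given the past, $c_t$ and $x_t$, the noise satisfies $\EE e^{z\xi_t}\le e^{z^2/2}$ for all $z\in\RR$.
\end{assumption}

\begin{assumption}\label{as:context}
There are a tame set $\cC\subset[0,1]^k$ and $\kappa\ge1$ such that, given everything that precedes it, $c_t$ has a density that lies in $[1/\kappa,\kappa]$ on $\cC$ and vanishes elsewhere.
\end{assumption}

The learner knows neither $\cC$ nor $\kappa$. The densities need not be tame or continuous, and an adaptive adversary may change them in every round.

\paragraph{Regret lower bounds.} In the next two results the noise is standard Gaussian. Proposition~\ref{prop:sqrt} is the usual two-point bound, stated for a fixed instance.

\begin{proposition}\label{prop:sqrt}
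Let the contexts be i.i.d.\ uniform. For every algorithm there is $\theta\in[0,1]$ such that $\mu(c,x)=1-|x_1-\theta|$ satisfies $\limsup_T R(\mu,T)/\sqrt T\ge1/5$.
\end{proposition}

Proposition~\ref{prop:gaps} shows that the problem cannot be solved one context at a time. A thin mode has to be followed from contexts where it is wider, and gaps in the support make this impossible. In particular, our main theorem fails for arbitrary sequences of contexts.

\begin{proposition}\label{prop:gaps}
Let $k=d=1$, $t_i=2^{-12^i}$, and let the contexts be i.i.d.\ uniform on $\bigcup_{i\ge0}[t_i,2t_i]$. For every algorithm and every $\eta\in(0,1)$ there is a continuous semialgebraic $\mu$, unimodal in $x$, such that $\limsup_T R(\mu,T)/T^{1-\eta}=\infty$.
\end{proposition}

\section{An algorithm with near-optimal regret}\label{sec:algo}

We build the algorithm in three steps. We define the neighborhood of a set, use it to explore around an estimate $g$ of $\mu$, and finally construct estimates of low complexity. Until the end of the section, the horizon $T$ is a known power of $4$, and $\Lambda=(\ln T)^2$. The proofs are in Appendix~\ref{app:algo}.

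\subsection{Neighborhoods via polynomial extrapolation}

\paragraph{A tame substitute for volume.} The volume of a tame set need not be a tame function of its parameters, so we use a substitute. For $S\subset[0,1]^q$ let $\chi_q=\indic_S$, and define
$$
\chi_{i-1}(x_1,\dots,x_{i-1})=\sup_{0\le a<a'\le1}\ (a'-a)\inf_{a<x_i<a'}\chi_i(x_1,\dots,x_i),\qquad \bx(S)=\chi_0 .
$$
This quantity is monotone in $S$ and is given by a first-order formula. Because the functions $\chi_i$ have few modes, it is close to $|S|$.

\begin{proposition}\label{prop:box}
Let $S\subset[0,1]^q$ range over a tame family, or over the semialgebraic sets of complexity at most $E$. For all $u\ge1$ and $\rho\in(0,1]$,
$$
\bx(S)\le|S|\le(2mu)^q\max\{\bx(S),e^{-u}\},\qquad |S^\rho|\le|S|+m\rho .
$$
In the first case $m$ depends only on the family. In the second, $m=E^{C}$ with $C$ depending only on $q$.
\end{proposition}

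\paragraph{The neighborhood of a set.} To follow a ridge, the learner must try points beyond its known part. A metric neighborhood is unsuitable, since it either barely advances along the ridge or is far larger than the ridge. We extrapolate instead.

\begin{definition}
Let $D\ge1$ and $N=nD+1$. The neighborhood of degree $D$ of $A\subset\RR^n$ is
$$
\cN_D(A)=\{P(0):\ P:\RR\to\RR^n\text{ polynomial of degree at most }D,\ P(1),\dots,P(N)\in A\}.
$$
\end{definition}

The definition involves no scale and no direction. Proposition~\ref{prop:halo} says that a set of low complexity, however thin or curved, has a neighborhood of comparable volume.

\begin{proposition}\label{prop:halo}
If $A$ is semialgebraic of complexity at most $E$, then $|\cN_D(A)|\le E^{C}|A|$, where $C$ depends only on $n$ and $D$.
\end{proposition}

\subsection{Exploring around an estimate}

\paragraph{The exploration rule.} Let $g:[0,1]^n\to[0,1]$ be semialgebraic. Define its optimal value, ignoring extremely small sets, and its near-optimal arms by
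$$
g^\star(c)=\sup\big\{z:\bx\{x:g(c,x)\ge z\}\ge e^{-\Lambda}\big\},\qquad
\hat S(c,r)=\{x:g(c,x)\ge g^\star(c)-r\}.
$$
Then $g^\star\in[0,1]$, and $|\hat S(c,r)|\ge e^{-\Lambda}$ for $r>0$. Let $\cR$ be the set of powers of two in $[T^{-1/2},1]$, and $\cY$ the set of those in $[e^{-\Lambda},1]$. We use two kinds of sub-probability densities in $x$.

\begin{enumerate}[label=(\alph*)]
\item For each $r\in\cR$, the density $\indic\{x\in\hat S(c,r)\}\big/\big(r\sqrt T\,|\hat S(c,r)|\big)$.
\item For each $r\in\cR$, $y\in\cY$ and integer $1\le j\le\ln T$, let
$$
A=\{(c,x)\in[0,1]^n:x\in\hat S(c,r),\ \bx(\hat S(c,r))\le y\},\qquad B=\cN_{j^2}\big(A^{T^{-j}}\big)\cap[0,1]^n,
$$
and $\|B\|=\max\{|B|,e^{-\Lambda}\}$. Call $c$ \emph{crowded} if $|\{x:(c,x)\in B\}|>r\sqrt T\,\|B\|$. The density is zero at crowded contexts, and elsewhere it is
$$
\frac{\indic\{(c,x)\in B\}}{\sqrt T\,\|B\|\,\max\{r,\ g^\star(c)-g(c,x)\}} .
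$$
\end{enumerate}

There are $L=O(\ln^4T)$ such densities. The policy $\pi_g(x|c)$ is their average, with the remaining probability spread uniformly over $\hat S(c,T^{-1/2})$. The neighborhoods in (b) are taken jointly in $(c,x)$, so they carry a mode from one context to the next. Directly from the definitions, using $\hat S(c,1)=[0,1]^d$ for the lower bound,
\begin{equation}\label{eq:basic}
\frac1{L\sqrt T}\le\pi_g\le2e^{\Lambda},\qquad \iint\pi_g\,(g^\star-g)_+\,dx\,dc\le\frac2{\sqrt T}.
\end{equation}

\paragraph{The shape of the near-optimal set.} For the analysis, let $v(c,\varepsilon)=\bx(S(c,34\varepsilon))$ and
$$
\Omega=\{(c,x,\varepsilon):c\in\cC,\ 0<\varepsilon\le1/16,\ x\in S(c,\varepsilon)\},\qquad d\nu=\indic_\Omega\,\frac{dc\,dx\,d\varepsilon}{v(c,\varepsilon)} .
$$
Roughly, the regret per round is the $\nu$-mass of the part of $\Omega$ that $g$ has missed. Proposition~\ref{prop:charts} splits $\Omega$ into finitely many charts. In each of them the mass decays exponentially from the origin, so no important region lies behind a bottleneck.

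\begin{proposition}\label{prop:charts}
There are finitely many smooth maps $\psi:\RR_+^{n+1}\to\overline\Omega$, written $\psi(s)=(c(s),x(s),\varepsilon(s))$, whose images cover $\Omega$ up to a null set. Each has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every derivative of $\psi$ is bounded, $\det\psi'$ does not vanish, and the number of preimages of a point is bounded.
\item There is a function $v(s)$, equal to $v(c(s),\varepsilon(s))$ for almost every $s$, such that $\ln v(s)$ and $\ln\varepsilon(s)$ are Lipschitz.
\item There is a vector $b$ of positive integers such that $|\det\psi'(s)|/v(s)=\Theta(e^{-b\cdot s})$.
\end{enumerate}
\end{proposition}

\paragraph{Regret is controlled by estimation error.} Define
$$
\Reg(g)=\int_\cC\!\int\pi_g\,(\mu^\star-\mu)\,dx\,dc,\qquad \Err(g)=\int_\cC\!\int\pi_g\,(g-\mu)^2\,dx\,dc .
$$
The next result is the core of the paper. Uniform exploration finds the origin of each chart. If $g$ then loses track of a chart, the place where it does so lies in one of the sets $B$, and $g$ makes a visible error there.

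\begin{proposition}\label{prop:key}
Let $\mu$ and $\cC$ be tame, and let $\eta,C_0>0$. For $T$ large enough, every semialgebraic $g:[0,1]^n\to[0,1]$ of complexity at most $(\ln T)^{C_0}$ satisfies
$$
\Reg(g)+\int_\cC|g^\star-\mu^\star|\,dc\ \le\ T^{\eta}\big(T^{-1/2}+T^{1/2}\Err(g)\big).
$$
\end{proposition}

\subsection{Estimating the reward function}

\paragraph{A finite class of estimates.} Let $\ell=\lceil\ln^3T\rceil$ and $\zeta=e^{-2\Lambda}$. Consider $\ell$ polynomial maps $P_i:[-1,1]^{n+1}\to\RR^{n+1}$ of degree at most $\ell$, with coefficients in $2^{-\ell}\mathbb Z\cap[-2^\ell,2^\ell]$. If $Y$ is the union of their images, put
$$
f(c,x)=\sup\{z\in[0,1]:(c,x,z)\in Y^\zeta\},\qquad\sup\emptyset=0 .
$$
Let $\cF$ be the set of all such functions. Both $\ln\#\cF$ and the complexity of its elements are at most $(\ln T)^{C}$, with $C$ depending only on $n$.

\begin{proposition}\label{prop:approx}
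For $T$ large enough, some $f^\circ\in\cF$ satisfies $\iint|f^\circ-\mu|=O(\zeta)$.
\end{proposition}

\paragraph{The algorithm.} In round $t$, the learner proceeds as follows.
\begin{enumerate}
\item Form the distribution $q_t(f)\propto\exp\big(-\frac14\sum_{s<t}(X_s-f(c_s,x_s))^2\big)$ on $\cF$.
\item Draw $M=2\lceil8\Lambda\rceil+1$ independent functions from $q_t$, and let $g_t$ be their pointwise median.
\item Observe $c_t$ and draw $x_t$ from $\pi_{g_t}(\cdot|c_t)$.
\end{enumerate}
The graph of $g_t$ is a Boolean combination of the sets $\{f\le z\}$ and $\{f\ge z\}$ over the $M$ draws. Its complexity is therefore polylogarithmic, which need not be true of the mean of $q_t$. We state the estimation guarantee with a bias term, for use in Section~\ref{sec:rl}.

\begin{proposition}\label{prop:regression}
Under Assumptions~\ref{as:reward} and~\ref{as:context}, suppose that $X_t=\mu(c_t,x_t)+a_t+\xi_t$, where $a_t$ is determined by the past, $c_t$ and $x_t$, and $|a_t|\le\beta\le1$. For $T$ large enough, with probability at least $1-3/T$,
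$$
\sum_{t=1}^T\Err(g_t)\le 68\kappa\big(\ln(T\,\#\cF)+T\beta^2+2\big).
$$
\end{proposition}

\paragraph{The main result.} To dispense with the horizon, we restart the algorithm in epochs of lengths $4,16,64,\dots$ The resulting algorithm depends only on $k$ and $d$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reward} and~\ref{as:context}, this algorithm satisfies
$$
R(\mu,T)=O(T^{1/2+\eta})\qquad\text{for every }\eta>0 ,
$$
where the implied constant depends on $\mu$, $\cC$, $\kappa$ and $\eta$.
\end{theorem}

The constant has to depend on $\mu$, because the bumps behind the minimax lower bounds of~\cite{KSU08,BMSS11} can be taken piecewise linear.

\section{Reinforcement learning with tame value functions}\label{sec:rl}

Consider an episodic Markov decision process with $H$ steps, states in $[0,1]^k$, actions in $[0,1]^d$ and rewards in $[0,1/H]$. Let $Q^\star_h$ be the optimal action-value function at step $h$, and $V^\star_h(c)=\sup_xQ^\star_h(c,x)$. Regret is measured against the optimal policy.

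We run one copy of our algorithm for each step, with the state as context. Copy $h$ is fed the reward of step $h$ plus $\hat V_{h+1}$ of the next state. Here $\hat V_{h+1}$ is the average of the functions $g_t^\star$ produced by copy $h+1$ during the previous epoch. It is zero in the first epoch, and $\hat V_{H+1}=0$.

\begin{theorem}\label{thm:rl}
Suppose that the initial state and all transitions have densities with values in $[1/\kappa,\kappa]$. Suppose also that each $Q^\star_h$ is tame and continuous in the action. Then the regret after $T$ episodes is $O(T^{1/2+\eta})$ for every $\eta>0$.
\end{theorem}

Only the optimal value functions have to be tame. The transition densities are otherwise arbitrary, and no closure under Bellman updates is required. The proof is in Appendix~\ref{app:rl}.

\section{Conclusion}

For tame rewards and well-spread contexts, the optimal regret exponent is $1/2$ in every dimension. It is attained by local search along polynomial curves, together with a vanishing amount of uniform exploration. We do not know whether the factor $T^{o(1)}$ can be made polylogarithmic. It is also open whether the guarantee can be achieved in time polynomial in $T$, since our class $\cF$ has quasi-polynomial size.

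\appendix

\section{Facts about tame sets}\label{app:tame}

\begin{enumerate}[label=(T\arabic*)]
\item \cite{vdD98,DM96}. A set defined from tame sets by a first-order formula is tame. In a tame family of sets, the number of connected components is bounded. A tame set of positive measure has nonempty interior. A nonempty tame set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A tame function of $y>0$ that tends to $0$ as $y\to0$ is $O(y^\alpha)$ for some $\alpha>0$.
\item \cite[Chapter 11]{BPR06}. If a set is defined from semialgebraic sets of complexity at most $E$ by a fixed first-order formula with real parameters, then its complexity and its number of connected components are at most $E^C$, where $C$ depends only on the formula.
\item \cite[Chapters 6 and 7]{vdD98}. For each $q$, a fixed first-order formula selects a point from every nonempty semialgebraic subset of $\RR^q$. A semialgebraic map is $C^1$ on an open set that covers its domain up to a null set.
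\item Uniformization, \cite[Theorem 0.1]{BM88}. A compact tame set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.
\item Hironaka's resolution theorem, \cite[Theorem 2.3]{Wat09}. Let $F$ be analytic and not identically zero near a point of $\RR^q$. There is a proper analytic map $\sigma$ from a $q$-dimensional analytic manifold onto a neighborhood of that point with the following property. Each point of the manifold is the center of local coordinates in which $F\circ\sigma$ and $\det\sigma'$ are monomials times nonvanishing analytic functions.
\end{enumerate}

By (T1), $\mu^\star(c)$ is the supremum of the $z$ for which $\{x:\mu(c,x)\ge z\}$ has nonempty interior. Hence $\mu^\star$, $v$ and $\Omega$ are tame, and $\bx(S(c,\varepsilon))>0$ for $\varepsilon>0$.

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:sqrt}}

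Write $R_\theta(T)$ for the regret, which is continuous in $\theta$. Suppose that every $\theta$ satisfies $R_\theta(T)\le\sqrt T/5$ for all large $T$. By Baire's theorem, there are an interval and a $T_0$ such that this holds on the whole interval for all $T\ge T_0$. For $T$ large, take $\theta,\theta'$ in the interval at distance $T^{-1/2}$. The two laws of the history have relative entropy at most $1/2$, hence total variation at most $1/2$. Every arm satisfies $|x_1-\theta|+|x_1-\theta'|\ge T^{-1/2}$. So $R_\theta(T)+R_{\theta'}(T)\ge\sqrt T/2$, a contradiction.

\subsection{Proof of Proposition~\ref{prop:gaps}}

Let $q>6/\eta$ be a multiple of $3$. For $\theta\in[0,1]$, let $\mu_\theta(c,x)=c\,(1-|x-\theta|/c^q)_+$, with $\mu_\theta(0,x)=0$. Fix $i\ge1$ and $T=t_i^{-q/3}$. Call a round $t\le T$ a \emph{hit} if $c_t\le2t_i$ and $|x_t-\theta|\le(2t_i)^q$.

Split $[0,1]$ into $T$ equal intervals, and let $\theta$ be uniform in one of them, with left endpoint $\theta_0$. Consider the reference reward equal to $\mu_{\theta_0}$ for $c\ge t_{i-1}$ and to $0$ otherwise. Under it, the history does not depend on $\theta$, so the expected number of hits is at most $2(2t_i)^qT^2=2^{q+1}/T$.

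For $c\ge t_{i-1}$, the reference reward differs from $\mu_\theta$ by at most $t_{i-1}^{-q}/T=T^{-3/4}$. For $c\le2t_i$, they differ only at hits. The relative entropy of the reference law with respect to the law under $\mu_\theta$ is therefore $O(T^{-1/2})$ on average over $\theta$. By Pinsker's inequality, the probability of at least one hit under $\mu_\theta$, averaged over $\theta\in[0,1]$, is $O(T^{-1/4})$. This is summable in $i$, so for almost every $\theta$ that probability tends to $0$.

With probability tending to $1$, at least $Tt_i/2$ contexts fall in $[t_i,2t_i]$. If there is no hit, each of them costs at least $t_i$. Hence $R(\mu_\theta,T)\ge Tt_i^2/4=T^{1-6/q}/4$ for large $i$.

\section{Proofs of Section~\ref{sec:algo}}\label{app:algo}

\subsection{Proof of Proposition~\ref{prop:box}}

We have $\chi_{i-1}\le\int\chi_i\,dx_i$, which gives $\bx(S)\le|S|$. By (T1) or (T2), the set $\{x_i:\chi_i\ge z\}$ is a union of at most $m$ intervals. Each has length at most $\chi_{i-1}/z$. Integrating over $z\in(0,1]$ gives
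$$
\int\chi_i\,dx_i\le e^{-u}+\int_{e^{-u}}^1\frac{m\chi_{i-1}}z\,dz=e^{-u}+mu\,\chi_{i-1}.
$$
Integrating over the other variables, $\max\{\int\chi_i,e^{-u}\}\le2mu\max\{\int\chi_{i-1},e^{-u}\}$. The upper bound on $|S|$ follows by induction.

For the last claim, thicken $S$ in one coordinate at a time. At each step, every line in that direction meets the current set in a number of intervals bounded by (T1) or (T2). Each interval grows by $2\rho$, and all the sets lie in $[-1,2]^q$. It remains to enlarge $m$.

\subsection{Proof of Proposition~\ref{prop:halo}}

By (T3), we can select for each $w\in\cN_D(A)$ a polynomial $P_w$ as in the definition, with $P_w(0)=w$, by a formula depending only on $n$ and $D$. Its coefficients are $C^1$ in $w$ on an open set $U\subset\cN_D(A)$ of full measure. Put $\Phi_z(w)=P_w(z)$.

For $w\in U$, the Jacobian $\det\Phi_z'(w)$ is a polynomial in $z$ of degree at most $nD=N-1$. It equals $1$ at $z=0$, since $\Phi_0$ is the identity. Its $N$-th finite difference vanishes, so
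$$
1\le\sum_{i=1}^N\binom Ni\,|\det\Phi_i'(w)| .
$$
For $1\le i\le N$, the map $\Phi_i$ takes values in $A$. A point of $U$ where $\det\Phi_i'\ne0$ is isolated in its fiber. By (T2), each fiber contains at most $E^C$ such points. The area formula gives $\int_U|\det\Phi_i'|\le E^C|A|$. Integrating the display over $U$ yields $|\cN_D(A)|\le2^NE^C|A|\le E^{N+C}|A|$.

\subsection{Proof of Proposition~\ref{prop:charts}}

\paragraph{The measure $\nu$ is finite.} Let $W(c,\varepsilon)=\bx(S(c,\varepsilon))$ and $U_y=\{(c,\varepsilon)\in[0,1]^k\times(0,1]:W(c,\varepsilon)\le y\}$. Since $W>0$, we have $\bx(U_y)\le|U_y|\to0$ as $y\to0$. By (T1), $\bx(U_y)$ is at most a positive power of $y$ for small $y$. Proposition~\ref{prop:box} with $u=1+\ln(1/y)$ then gives
\begin{equation}\label{eq:tail}
|U_y|=O(y^\alpha)\quad\text{for some }\alpha>0 .
\end{equation}
The same proposition, with $u=1+\ln(1/W)$, gives $|S(c,\varepsilon)|/v(c,\varepsilon)\le|S(c,\varepsilon)|/W=O\big((1+\ln(1/W))^d\big)$. This is integrable by~\eqref{eq:tail}, so $\nu(\Omega)<\infty$.

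\paragraph{Construction of the charts.} Let $\Gamma\subset\RR^{n+2}$ be the graph of $v$ over $\Omega$. It is bounded and tame, of dimension $n+1$. By (T4), $\overline\Gamma$ is the image of a compact $(n+1)$-dimensional manifold under an analytic map $(\phi,v)$, where $\phi=(c,x,\varepsilon)$.

Near each point of the manifold, consider $F=\varepsilon\cdot v\cdot\det\phi'$ in local coordinates. If $F$ vanishes identically there, so does one of its factors. That neighborhood then covers only a null part of $\Omega$, by Sard's theorem or because $\varepsilon,v>0$ on $\Gamma$, and we discard it. Otherwise we apply (T5) to $F$. An analytic germ that divides a monomial is itself a monomial times a unit. So on a small cube $[-\rho,\rho]^{n+1}$ around each point of the resolution, each of $\varepsilon\circ\sigma$, $v\circ\sigma$ and $\det(\phi\circ\sigma)'$ is a monomial times a nonvanishing analytic function. By compactness and properness, finitely many such cubes suffice.

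On each orthant of each cube, substitute $\pm\rho e^{-s_i}$ for the $i$-th coordinate. This turns $\phi\circ\sigma$ and $v\circ\sigma$ into $\psi(s)$ and $v(s)$. The omitted coordinate hyperplanes have null images, so the charts cover $\Omega$ up to a null set.

\paragraph{Their properties.} The derivatives of $\psi$ are bounded, $\det\psi'\neq0$, and $\ln\varepsilon$ and $\ln v$ are Lipschitz. The fibers of $\psi$ are discrete, and they form a tame family in the coordinates of the cube. Their cardinality is thus bounded by (T1).

The set $\overline\Gamma\setminus\Gamma$ has dimension at most $n$, so its projection on $(c,x,\varepsilon)$ is null. Since $\psi$ is a local diffeomorphism, $(\psi(s),v(s))\in\Gamma$ for almost every $s$. Finally, $|\det\psi'|/v=\Theta(e^{-b\cdot s})$ for an integer vector $b$. By the area formula, its integral is $O(\nu(\Omega))$. This is finite, so every entry of $b$ is positive.

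\subsection{Proof of Proposition~\ref{prop:key}}

Let $\eta'=\eta/(n+4)$, $\lambda=T^{-\eta'}$ and $\omega=T^{-1/2}+T^{1/2}\Err(g)$. We write $a\lesssim a'$ if $a\le(\ln T)^Ca'$, with $C$ depending only on $\mu,\cC,\eta,C_0$. The horizon $T$ is large in terms of the same data. We ignore null sets, which the charts preserve in both directions.

\paragraph{Step 1: reduction.} Since $|g-\mu|\le T^{-1/2}+T^{1/2}(g-\mu)^2$, we have $\int_\cC\int\pi_g|g-\mu|\le\omega$. For almost every $x$ we have $\mu\le\mu^\star$, and
$$
\mu^\star-\mu\le(\mu^\star-g^\star)_++(g^\star-g)_++|g-\mu|,\qquad (g^\star-\mu^\star)_+\le(g^\star-g)_++|g-\mu| .
$$
By~\eqref{eq:basic}, the left side of the proposition is at most $2\int_\cC(\mu^\star-g^\star)_++6\omega$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\int_\cC(\mu^\star-g^\star)_+\,dc\lesssim\omega\lambda^{-(n+3)} .
\end{equation}
We may assume that $\omega\le\lambda^{n+2}$, since otherwise~\eqref{eq:goal} is trivial.

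\paragraph{Step 2: missed points and misleading contexts.} Call $(c,x,\varepsilon)\in\Omega$ \emph{found} if
$$
\min\{g(c,x),g^\star(c)\}\ge\mu^\star(c)-2\varepsilon,
$$
and \emph{missed} otherwise. A missed point with $g\le g^\star$ satisfies $\mu-g>\varepsilon$. By the definition of $g^\star$ and Proposition~\ref{prop:box}, for every $c$,
\begin{equation}\label{eq:top}
|\{x:g(c,x)>g^\star(c)\}|\lesssim e^{-\Lambda}.
\end{equation}
Call $c\in\cC$ \emph{misleading at scale} $r\in\cR$ if $g-\mu>r$ on more than half of $\hat S(c,r)$. At such a context, density (a) gives $\int\pi_g(g-\mu)^2dx\ge r/(2L\sqrt T)$. These contexts therefore have measure at most $2L\omega/r$. If $c$ is not misleading at scale $r$, then $\mu\ge g^\star-2r$ on at least half of $\hat S(c,r)$, so that
\begin{equation}\label{eq:honest}
g^\star(c)\le\mu^\star(c)+2r,\qquad|\hat S(c,r)|\le2\,|\{x:\mu(c,x)\ge g^\star(c)-2r\}| .
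\end{equation}

\paragraph{Step 3: small cubes.} Fix a chart $\psi$, and let
$$
\cS=\{s\in\RR_+^{n+1}:e^{-b\cdot s}\ge\omega\lambda^{-(n+2)}\}.
$$
This simplex contains $0$, and it lies in $[0,\ln T]^{n+1}$ because $\omega\ge T^{-1/2}$. Fix $s\in\cS$ and let $Q=s+[0,\lambda]^{n+1}$.

By Proposition~\ref{prop:charts}(ii), $\varepsilon$ and $v$ vary by a factor at most $2$ on $Q$, and $v_Q=\min_Qv\ge T^{-C_1}$ for a constant $C_1$. By (i), (iii) and the area formula, every measurable $Z\subset\Omega$ satisfies
\begin{equation}\label{eq:fraction}
|Q\cap\psi^{-1}(Z)|/|Q|\lesssim\lambda\,\nu(Z)/\omega .
\end{equation}
Choose a power of two $r$ with $4\varepsilon\le r\le16\varepsilon$ on $Q$. On $\psi(Q)$, Proposition~\ref{prop:box} gives $|S(c,\varepsilon)|\le|S(c,34\varepsilon)|\lesssim v_Q$. So for every measurable set $U$ of contexts,
\begin{equation}\label{eq:contexts}
\nu\big(\psi(Q)\cap\{c\in U\}\big)\lesssim r\,|U| .
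\end{equation}
Taking $U=\cC$, and $Z=\psi(Q)$ in~\eqref{eq:fraction}, gives $\omega\lesssim\lambda r$. Hence $r\ge4\omega$, and both $r$ and $r/4$ belong to $\cR$.

Suppose that $(c,x,\varepsilon)\in\psi(Q)$ is found, and that $c$ is misleading at neither of the scales $r$ and $r/4$. By~\eqref{eq:honest} at scale $r/4$, we have $g(c,x)\ge\mu^\star-2\varepsilon\ge g^\star-r$, that is, $x\in\hat S(c,r)$. Also $g^\star-2r\ge\mu^\star-34\varepsilon$. So~\eqref{eq:honest} at scale $r$ gives $\bx(\hat S(c,r))\le2|S(c,34\varepsilon)|\lesssim v_Q$.

We can thus choose $y\in\cY$ with $y\lesssim v_Q$ such that all these pairs $(c,x)$ belong to the set $A$ with parameters $(r,y)$. Let $j=\lceil\max\{C_1,1/\eta'\}\rceil$, a constant, and let $B$ be the set with parameters $(r,y,j)$. By (T2), $A$ and its thickening have polylogarithmic complexity. Propositions~\ref{prop:box} and~\ref{prop:halo} give
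\begin{equation}\label{eq:B}
\|B\|\lesssim y+T^{-j}\lesssim v_Q .
\end{equation}

\paragraph{Step 4: exceptional points.} Let $Z$ be the set of points $(c,x,\varepsilon)\in\psi(Q)$ of one of the following types:
\begin{enumerate}[label=(\roman*)]
\item $c$ is crowded for $B$, or misleading at scale $r$ or $r/4$;
\item $g(c,x)>g^\star(c)$;
\item the point is of neither previous type, it is missed, and $(c,x)\in B$.
\end{enumerate}
We claim that $\nu(Z)\lesssim\omega$. By Markov's inequality, crowded contexts have measure at most $1/(r\sqrt T)\le\omega/r$. So type (i) has mass $\lesssim\omega$ by~\eqref{eq:contexts}. Type (ii) has mass $\lesssim T^{C_1}e^{-\Lambda}\le\omega$ by~\eqref{eq:top}.

At a point of type (iii), put $u=\mu-g$, so that $u>\varepsilon\ge r/16$. By~\eqref{eq:honest} at scale $r/4$,
$$g^\star-g\le\mu^\star+r/2-g\le u+\varepsilon+r/2\le10u .$$
Hence $\max\{r,g^\star-g\}\le16u$, and density (b) gives
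$$
\pi_g(x|c)\,u^2\ge\frac{u}{16L\sqrt T\,\|B\|}\ge\frac{r}{256L\sqrt T\,\|B\|}.
$$
By~\eqref{eq:B}, the pairs $(c,x)$ concerned have volume $\lesssim\omega v_Q/r$. The coordinate $\varepsilon$ ranges over an interval of length at most $r$, and the density of $\nu$ is at most $1/v_Q$. So type (iii) also has mass $\lesssim\omega$, which proves the claim.

\paragraph{Step 5: a cube that is mostly found lies in $B$.} Let $D=j^2$, $N=nD+1$ and $\delta=1/(4N^{n+2})$. Let $p(s)$ be the fraction of $Q$ that $\psi$ sends to missed points. We show that
\begin{equation}\label{eq:boot}
p(s)\le\delta\quad\Longrightarrow\quad p(s)\le\delta/2\ \text{ and }\ \nu(\text{missed points of }\psi(Q))\lesssim\omega .
\end{equation}
By~\eqref{eq:fraction} and Step 4, the fraction of $Q$ sent to $Z$ is $\lesssim\lambda$, hence at most $\delta/2$. Suppose that $p(s)\le\delta$, and write $w(\cdot)=(c(\cdot),x(\cdot))$. By Step 3, $w$ sends all but a fraction $2\delta$ of $Q$ into $A$.

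Fix any $s^0\in Q$, and draw $s^1$ uniformly in $Q$. For $1\le i\le N$, the point $s^0+\frac iN(s^1-s^0)$ is uniform in a subcube of $Q$ of relative volume at least $N^{-(n+1)}$. The probability that $w$ sends one of these $N$ points outside $A$ is at most $2\delta N^{n+2}=1/2$. Fix $s^1$ for which this does not happen.

Let $P$ be the Taylor polynomial of degree $D$ at $0$ of $z\mapsto w(s^0+\frac zN(s^1-s^0))$. The derivatives of $w$ are bounded, so the error on $[0,N]$ is $O(\lambda^{D+1})$. This is at most $T^{-j}$, because $\lambda^D=T^{-\eta'j^2}\le T^{-j}$. Hence $P(1),\dots,P(N)\in A^{T^{-j}}$, and $w(s^0)=P(0)\in B$.

We have shown that $w(Q)\subset B$. Every missed point of $\psi(Q)$ therefore lies in $Z$, which proves~\eqref{eq:boot}.

\paragraph{Step 6: propagation.} On the cube at $s=0$, both $\varepsilon$ and $v$ are bounded below by constants. A missed point there has $g>g^\star$, or has $|g-\mu|$ larger than a constant. By~\eqref{eq:top} and the lower bound in~\eqref{eq:basic}, such points have mass $\lesssim\omega$. So $p(0)\le\delta/2$ by~\eqref{eq:fraction}.

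The function $p$ is continuous on the connected set $\cS$, and by~\eqref{eq:boot} it takes no value in $(\delta/2,\delta]$. Hence $p\le\delta/2$ on $\cS$, and the conclusion of~\eqref{eq:boot} holds for every $s\in\cS$.

The cubes based at the points of $\cS\cap\lambda\mathbb Z^{n+1}$ cover $\cS$, and their number is $\lesssim\lambda^{-(n+1)}$. The image of the complement of $\cS$ has mass $O\big(\int_{\RR_+^{n+1}\setminus\cS}e^{-b\cdot s}ds\big)\lesssim\omega\lambda^{-(n+2)}$, by the tail of the gamma distribution. Summing over the cubes and the charts,
\begin{equation}\label{eq:missed}
\nu(\text{missed points})\lesssim\omega\lambda^{-(n+2)} .
\end{equation}

\paragraph{Step 7: from missed points to regret.} The function $W(c,\varepsilon)=\bx(S(c,\varepsilon))$ is nondecreasing in $\varepsilon$. So by~\eqref{eq:tail}, there is $C_2$ such that $W(c,T^{-2})\ge T^{-C_2}$ outside a set of contexts of measure $1/T$. Take $c\in\cC$ outside this set, with $G=\mu^\star(c)-g^\star(c)\ge1/T$. All other contexts contribute at most $2/T$ to~\eqref{eq:goal}.

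Let $I=\lceil C_2/\eta'\rceil$ and $\varepsilon_i=68^{-i}G$. Then $\varepsilon_I\ge T^{-2}$, so $W(c,\varepsilon_I)\ge\lambda^IW(c,\varepsilon_0)$. Hence $W(c,\varepsilon_i)\ge\lambda W(c,\varepsilon_{i-1})$ for some $1\le i\le I$. For $\varepsilon\in[\varepsilon_i,2\varepsilon_i]$ we have $34\varepsilon\le\varepsilon_{i-1}$, so $|S(c,\varepsilon)|/v(c,\varepsilon)\ge\lambda$. For the same $\varepsilon$, we have $\varepsilon\le1/16$ and $2\varepsilon<G$, so every $(c,x,\varepsilon)$ with $x\in S(c,\varepsilon)$ is a missed point of $\Omega$.

The missed points above $c$ thus carry mass at least $\lambda\,68^{-I}G$. Integrating over $c$ and using~\eqref{eq:missed} proves~\eqref{eq:goal}.

\subsection{Proof of Proposition~\ref{prop:approx}}

Let $K=\{(c,x,z):0\le z\le\mu(c,x)\}$. By (T4) and compactness, $\overline K$ is the union of the images of finitely many analytic maps on $[-1,1]^{n+1}$, with dummy variables if needed. By using small coordinate cubes, we may assume that these maps extend to bounded holomorphic maps on the polydisc of radius $4$.

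Truncate their Taylor series at degree $\ell$ and round the coefficients. This changes the maps by $O(\ell^{n+1}2^{-\ell})$, which is at most $\zeta$ for large $T$. Repeating maps if necessary, we obtain $f^\circ\in\cF$ whose set $Y$ satisfies $K\subset Y^\zeta\subset K^{3\zeta}$.

The first inclusion gives $f^\circ\ge\mu$. Within $z\ge0$, the set $K^{3\zeta}$ is stable under lowering $z$. So the second inclusion gives $\iint f^\circ\le|K^{3\zeta}|$. By Proposition~\ref{prop:box}, this is at most $\iint\mu+O(\zeta)$.

\subsection{Proof of Proposition~\ref{prop:regression}}

Let $u_t(f)=(f-\mu)(c_t,x_t)$. Let $\EE_t$ denote the expectation given everything before $c_t$, including $g_t$. Put
$$
e_t=\EE_t\sum_fq_t(f)\,u_t(f)^2,\qquad Z_t=\sum_{f\in\cF}\exp\Big(-\frac14\sum_{s\le t}\big(u_s(f)^2-2u_s(f)(a_s+\xi_s)\big)\Big).
$$
The weight $q_t(f)$ is proportional to the term of $f$ in $Z_{t-1}$. For $|u|\le1$ we have $2ua_t\le u^2/4+4\beta^2$. Averaging over the noise,
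$$
\EE\exp\big(-\tfrac14(u^2-2u(a_t+\xi_t))\big)\le e^{\beta^2-u^2/16}\le e^{\beta^2}(1-u^2/17).
$$
So $\EE_tZ_t\le Z_{t-1}e^{\beta^2-e_t/17}$. By Markov's inequality, with probability at least $1-1/T$,
$$
\sum_te_t\le17\big(\ln(T\,\#\cF)+T\beta^2-\ln Z_T\big).
$$
Keeping only the term of $f^\circ$ gives $-\ln Z_T\le\sum_t|u_t(f^\circ)|(1+|\xi_t|)$. By~\eqref{eq:basic} and Proposition~\ref{prop:approx}, this sum has expectation $O(Te^{\Lambda}\zeta)\le1/T$. It is thus at most $1$ with probability at least $1-1/T$.

It remains to pass from $q_t$ to the median. Fix $(c,x)$. Each draw has squared error larger than $4\sum_fq_t(f)(f-\mu)^2(c,x)$ with probability at most $1/4$. If the median does, then so do at least half of the draws. By Hoeffding's inequality, this has probability at most $e^{-M/8}\le e^{-2\Lambda}$. Since $\pi_{g_t}\le2e^\Lambda$, the points where it happens contribute at most $2Te^{-\Lambda}\le1/T$ to $\sum_t\Err(g_t)$ in expectation. Their contribution is thus at most $1$ with probability at least $1-1/T$. By Assumption~\ref{as:context}, the other points contribute at most $4\kappa\sum_te_t$. Combining the three events gives the result.

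\subsection{Proof of Theorem~\ref{thm:main}}

Consider an epoch of large length $T$. Apply Proposition~\ref{prop:key} with $\eta/2$ to each $g_t$, and then Proposition~\ref{prop:regression}. With probability at least $1-3/T$,
\begin{equation}\label{eq:epoch}
\sum_{t=1}^T\Big(\Reg(g_t)+\int_\cC|g_t^\star-\mu^\star|\Big)\le T^{1/2+\eta}(1+T\beta^2).
\end{equation}
Here $\beta=0$. The arm $x_t$ has a density, so the regret of round $t$ is almost surely nonnegative. Its conditional expectation is at most $\kappa\Reg(g_t)\le\kappa$. Any part of the epoch therefore has expected regret at most $\kappa(T^{1/2+\eta}+3)$. The theorem follows by summing over the epochs, whose lengths grow geometrically.

\section{Proofs of Section~\ref{sec:rl}}\label{app:rl}

\subsection{Proof of Theorem~\ref{thm:rl}}

Condition on the start of an epoch, and set $V^\star_{H+1}=0$. Copy $h$ faces the tame function $\mu=Q_h^\star$, and $\mu^\star=V_h^\star$ by continuity. Its contexts satisfy Assumption~\ref{as:context} with $\cC=[0,1]^k$. Its feedback lies in $[0,2]$, so the centered feedback satisfies Assumption~\ref{as:reward} by Hoeffding's lemma. By the Bellman equation, its bias is at most
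$$
\beta_h=\min\Big\{1,\ \kappa\int|\hat V_{h+1}-V^\star_{h+1}|\Big\}.
$$

We claim that for every $h$ and $\eta>0$, in an epoch of length $T$, we have $\beta_h\le T^{-1/2+\eta}$ with probability $1-O(1/T)$. This holds for $h=H$, since $\beta_H=0$. Suppose that it holds for $h$, and apply~\eqref{eq:epoch} to copy $h$ in the previous epoch, which has length $T/4$. With probability $1-O(1/T)$, the triangle inequality gives $\int|\hat V_h-V_h^\star|=O(T^{-1/2+3\eta})$. As $\eta$ is arbitrary, the claim holds for $h-1$.

By the claim and~\eqref{eq:epoch}, each copy has expected regret $O(T^{1/2+3\eta})$ in the epoch. Telescoping the Bellman equation shows that the regret of an episode with states $c_h$ and actions $x_h$ is $\sum_h\EE[V_h^\star(c_h)-Q_h^\star(c_h,x_h)]$. This is the sum of the regrets of the $H$ copies. Summing over the epochs completes the proof.

\end{document}
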